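\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}

\title{Convergence of alternating reweighted least squares for multiaffine inference: a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Alternating and Iteratively-Reweighted Least Squares (AIRLS) algorithm of Brouillon, D\"orfler and Ferrari-Trecate fits models with multiaffine residuals and generalized normal noise. Its convergence theorem states that the iterates always tend to a fixed point. We show that this statement is false, so it cannot be proved at full strength: the iterates can diverge, or oscillate forever in a bounded set. We then give a short proof of a corrected theorem. If the least-squares subproblems have full column rank at one accumulation point, then this point is fixed and the whole sequence converges to it. The condition holds automatically when the initial sublevel set of the cost is bounded. The fixed-point property follows from one elementary inequality, and the \L{}ojasiewicz inequality makes the limit unique. We also treat rank-deficient subproblems, under the growth condition that the original proof takes for granted.
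\end{abstract}

\section{Introduction}

Errors-in-variables identification and low-rank regression lead to likelihoods whose residuals are affine in each block of unknowns, but not jointly. For such problems, \citet{BDF} introduced AIRLS, which cycles through the blocks and solves one reweighted least-squares problem for each. Their Theorem~1 asserts that AIRLS converges to a fixed point whenever the residuals follow Generalized Normal Distributions (GNDs). Its proof has three stages. Projection matrices and Young's inequality show that a smoothed cost decreases. A splitting of the variables is used to build a compact invariant set. LaSalle's principle is then invoked to conclude that all accumulation points are fixed.

Block methods of this kind have a long history. They can cycle \citep{Powell}, and multilinear fitting problems can have only unbounded minimizing sequences \citep{dSL}, so convergence results normally carry a nondegeneracy hypothesis. Stationarity of accumulation points is proved by \citet{RHL} for block majorization with uniquely solvable subproblems, and by \citet{EHK} for alternating least squares with bounded iterates and stable ranks. \citet{CKZ} obtain it for an alternating reweighted scheme with bounded iterates and uniform curvature. Convergence of the whole sequence is usually derived from the \L{}ojasiewicz inequality \citep{AMA,XY,CPR}. The closest work to ours is that of \citet[Theorem~13]{Usch}, who treats exact block minimization in multilinear formats when the smallest singular values of the subproblems stay away from zero along the run.

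This paper makes three contributions. First, we disprove the theorem of \citet{BDF} as stated, by two examples that can be checked by hand. Second, we give a short proof of its conclusion, for the same algorithm and all exponents, under a rank condition at a single accumulation point. Multiaffinity makes this condition automatic on a bounded sublevel set, so that no uniqueness or curvature hypothesis is needed there. Third, we take the unproved growth assertion in the original argument as a hypothesis, and show that it gives convergence to the set of fixed points even for rank-deficient blocks.

The tools are not new. The tangent bound in Lemma~\ref{lem:descent} is the usual majorization device \citep{HL,CKZ}. The continuity argument in Theorem~\ref{thm:main} is in the manner of \citet{Zangwill}, and the rest of that proof condenses the arguments of \citet{AMA} and \citet{Usch}. We do not invoke any of their convergence theorems, or any lemma of \citet{BDF}.

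Section~\ref{sec:problem} recalls the algorithm and gives the counterexamples. Section~\ref{sec:main} contains the corrected theorem and its complete proof. Section~\ref{sec:rank} is a supplement on rank-deficient blocks, and Section~\ref{sec:conclusions} concludes.

\subsection{Preliminaries and notations}

A vector $x\in\R^n$ is divided into blocks $x_i\in\R^{n_i}$, $i=1,\dots,n_B$. We identify $\R^{n_i}$ with the corresponding coordinate subspace of $\R^n$, and write $\nabla_i$ for the gradient with respect to $x_i$. The norm $\|\cdot\|$ is Euclidean, $\|v\|_W^2=v^\top Wv$, and $\dagger$ denotes the Moore--Penrose pseudoinverse.

\begin{definition}
A map $R=(r_1,\dots,r_M):\R^n\to\R^M$ is \emph{multiaffine} if, for every $i$,
\[
R(x)=C_i(x)-F_i(x)\,x_i ,
\]
where $C_i(x)\in\R^M$ and $F_i(x)\in\R^{M\times n_i}$ do not depend on $x_i$. Such a map is polynomial. A point $x$ is \emph{regular} if every $F_i(x)$ has full column rank.
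\end{definition}

We use two inequalities. The first says that a concave power lies below its tangents:
\begin{equation}\label{eq:tangent}
b^\theta-a^\theta\le\theta a^{\theta-1}(b-a)\qquad(a>0,\ b\ge0,\ 0<\theta\le1).
\end{equation}
The second is the gradient inequality of \citet[p.~92]{Loj}. If $f$ is real analytic near $z$, then there are $\kappa>0$ and $\mu\in(0,1)$ such that
\begin{equation}\label{eq:loj}
\|\nabla f(x)\|\ge\kappa\,|f(x)-f(z)|^{1-\mu}\qquad\text{for all $x$ near $z$.}
\end{equation}

\section{Problem statement}\label{sec:problem}

The model is that of Assumption~1 in \citet{BDF}.

\begin{assumption}\label{ass:model}
The density of $x$ is proportional to $\prod_{h=1}^Mp_h(r_h(x))$, where $R$ is multiaffine and $p_h(y)\propto e^{-q_h|y|^{q_h}}$ with $0<q_h\le\bar q\in\mathbb N$.
\end{assumption}

Fix $\alpha>0$. AIRLS gives residual $h$ the weight $w_h=|\hat\rho_h|^{-\bar q}\log\big(p_h(0)/p_h(\hat\rho_h)\big)$, where $|\hat\rho_h|^{\bar q}=r_h^2+\alpha$. Thus
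\[
w_h(x)=q_h\big(r_h(x)^2+\alpha\big)^{q_h/\bar q-1}>0 .
\]
Let $W=\operatorname{diag}(w_1,\dots,w_M)$ and $H_i=F_i^\top WF_i$. The update $T_i:\R^n\to\R^n$ changes only block $i$, by
\begin{equation}\label{eq:update}
x_i\leftarrow H_i^\dagger F_i^\top WC_i ,
\end{equation}
with the right-hand side evaluated at $x$. Write $S_0=\mathrm{id}$ and $S_i=T_i\circ\dots\circ T_1$. A full sweep is $T=S_{n_B}$, and the iterates are $x^{k+1}=Tx^k$. Since a sweep visits each block once, $T$ fixes a point if and only if every $T_i$ does.

The implementation stops when a sweep lowers $\sum_hq_h(r_h^2+\alpha)^{q_h/\bar q}$ by at most a tolerance. This sum is nonnegative, so any positive tolerance is met after finitely many sweeps. Convergence therefore refers, as in the original proof, to the unstopped sequence.

Theorem~1 of \citet{BDF} claims that Assumption~\ref{ass:model} alone makes $x^k$ converge to a fixed point. Here are two counterexamples, both with scalar blocks and $q_h=\bar q=2$. The Appendix verifies them, and shows how one extra block makes their likelihoods integrable without changing the runs.

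\begin{example}[Divergence]\label{ex:diverge}
Let $R(x)=(1-x_1x_2,\ 1-x_2)$. This is a scalar errors-in-variables problem, whose likelihood has the unique maximizer $(1,1)$. If $-1<x_2^0<0$, then $x_1^k\le-k$ for all $k\ge1$.
\end{example}

\begin{example}[Bounded oscillation]\label{ex:cycle}
Let
\[
R(x)=\big(x_2(x_1+x_3)-x_4(x_1-x_3),\ \sqrt8\,x_1,\ \sqrt8\,x_3\big),\qquad x^0=(9,1,3,2).
\]
Every subproblem along the run has a unique solution, and
\[
x^k=\big(9^{1-k},\ (-1)^k,\ 3\cdot9^{-k},\ 2(-1)^k\big).
\]
The accumulation points are $\pm(0,1,0,2)$, but the only fixed point is the origin.
\end{example}

The examples expose two separate gaps in the original proof. Its observation~(ii) asserts a uniform bound on the component $x^\parallel$ of $x$ orthogonal to the kernels of the $F_i$. In Example~\ref{ex:diverge} this component is $x^k$ itself, and it is unbounded. Moreover, LaSalle's principle needs a continuous map, whereas \eqref{eq:update} can jump where the rank of $F_i$ drops. Example~\ref{ex:cycle} shows that assuming bounded iterates does not repair this second gap.

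\section{Convergence of AIRLS}\label{sec:main}

We work with the real analytic cost
\[
V(x)=\bar q\sum_{h=1}^M\big(r_h(x)^2+\alpha\big)^{q_h/\bar q},
\]
which is the function $\hat G$ of \citet{BDF} up to a positive factor and an additive constant.

\begin{lemma}[Descent]\label{lem:descent}
Under Assumption~\ref{ass:model}, the step $d=T_ix-x\in\R^{n_i}$ satisfies
\[
\nabla_iV(x)=-2H_i(x)\,d\qquad\text{and}\qquad V(x)-V(T_ix)\ge d^\top H_i(x)\,d .
\]
\end{lemma}

\begin{proof}
The new residual is $R-F_id$, so the normal equations for \eqref{eq:update} read $F_i^\top WR=H_id$. The chain rule gives $\nabla_iV=-2F_i^\top WR$, which is the first claim. Applying \eqref{eq:tangent} to each term of $V$ gives
\[
V(T_ix)-V(x)\le\|R-F_id\|_W^2-\|R\|_W^2=-d^\top H_id .\qedhere
\]
\end{proof}

\begin{theorem}[Convergence]\label{thm:main}
Under Assumption~\ref{ass:model}, let $\hat x$ be a regular accumulation point of $(x^k)$. Then $\hat x$ is a fixed point and $x^k\to\hat x$.
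\end{theorem}

\begin{proof}
By Lemma~\ref{lem:descent}, $e_k=V(x^k)-V(\hat x)$ decreases to $0$. Near $\hat x$ every $H_i$ is positive definite, so every $T_i$ is continuous there. Suppose that some $T_i$ moves $\hat x$, and take the least such $i$. Then $S_i$ is continuous at $\hat x$, and $V(S_i\hat x)<V(\hat x)$ by Lemma~\ref{lem:descent}. For $x^k$ close to $\hat x$ we get $V(x^{k+1})\le V(S_ix^k)<V(\hat x)$, a contradiction. Hence $\hat x$ is fixed.

Now choose a ball around $\hat x$, and $m,L>0$, such that on this ball $mI\preceq H_i\preceq LI$, the gradient $\nabla V$ is $L$-Lipschitz, and $V$ satisfies \eqref{eq:loj} with $z=\hat x$. By continuity there is $\delta>0$ such that all the points $S_ix^k$ lie in the ball whenever $\|x^k-\hat x\|<\delta$. For such a $k$, put $D=\|x^{k+1}-x^k\|$. The steps of a sweep are mutually orthogonal, so Lemma~\ref{lem:descent} gives
\[
e_k-e_{k+1}\ge mD^2,\qquad
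\|\nabla_iV(x^k)\|\le\|\nabla_iV(S_{i-1}x^k)\|+LD\le3LD .
\]
The second bound and \eqref{eq:loj} give $\kappa e_k^{1-\mu}\le3Ln_BD$. If $e_k>0$, the first bound and \eqref{eq:tangent} then yield
\begin{equation}\label{eq:length}
e_k^\mu-e_{k+1}^\mu\ge\mu e_k^{\mu-1}mD^2\ge cD,\qquad c=\frac{\mu m\kappa}{3Ln_B}.
\end{equation}
If $e_k=0$, then $e_{k+1}=D=0$. In either case, $\Lambda_k=\|x^k-\hat x\|+e_k^\mu/c$ satisfies $\Lambda_{k+1}\le\Lambda_k$ whenever $\Lambda_k<\delta$. A subsequence of $(\Lambda_k)$ tends to $0$, hence so does the whole sequence.
\end{proof}

The hypothesis can often be checked before running the algorithm.

\begin{corollary}\label{cor:bounded}
Under Assumption~\ref{ass:model}, if $\Omega=\{x:V(x)\le V(x^0)\}$ is bounded, then AIRLS converges to a fixed point.
\end{corollary}

\begin{proof}
The iterates stay in the compact set $\Omega$, so they have an accumulation point $\hat x\in\Omega$. If $F_i(\hat x)\xi=0$ with $\xi\ne0$, then $R$ is constant on the line $\hat x+\R\xi$, and $\Omega$ contains this line. That is impossible, so $\hat x$ is regular.
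\end{proof}

Corollary~\ref{cor:bounded} applies to every starting point if $\|R(x)\|\to\infty$ as $\|x\|\to\infty$. This holds whenever each scalar unknown has a GND prior or a direct measurement, as in the system identification and power grid likelihoods of \citet[Sections~6.1 and~6.2]{BDF}.

The original argument ends with the claim that accumulation points are fixed. Here that conclusion takes only Lemma~\ref{lem:descent}, the first paragraph of the proof of Theorem~\ref{thm:main}, and the line argument in Corollary~\ref{cor:bounded}. No projection matrices, splitting of variables or invariance principle are involved. Inequality \eqref{eq:loj} serves only to show that there is a single accumulation point, a question the original argument does not address.

Theorem~\ref{thm:main} also says what remains true under Assumption~\ref{ass:model} alone: either AIRLS converges to a fixed point, or it eventually leaves every compact set of regular points. Example~\ref{ex:diverge} does the latter by escaping to infinity, and Example~\ref{ex:cycle} by losing rank in the limit.

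\section{Rank-deficient blocks}\label{sec:rank}

The pseudoinverse in \eqref{eq:update} also allows models with no regular point. This section, which is not needed above, shows that the growth assertion of the original proof suffices in that case. Let $P_i(x)=I-F_i(x)^\dagger F_i(x)$ be the orthogonal projector onto $\ker F_i(x)$, and let $x^\parallel$ have the blocks $(I-P_i(x))x_i$.

\begin{assumption}\label{ass:growth}
The vector $x^\parallel$ is bounded on each sublevel set of $V$.
\end{assumption}

\begin{lemma}\label{lem:rank}
Under Assumptions~\ref{ass:model} and~\ref{ass:growth}, the sequence $(x^k)$ is bounded and each $F_i$ has constant rank on $\R^n$.
\end{lemma}

\begin{proof}
The range of $H_i^\dagger$ is $(\ker F_i)^\perp$. Just after its update, block $i$ therefore equals $x_i^\parallel$ at a point $x$ with $V(x)\le V(x^0)$. This proves boundedness.

Since $F_i$ is polynomial, it attains its largest rank on a dense set. Given $y$, choose $y^j\to y$ in this set such that $P_i(y^j)$ converges. The limit $P$ is an orthogonal projector whose rank is the least dimension of $\ker F_i$. Let $\xi\in\ker F_i(y)$ and $t\in\R$. Then $V(y^j+t\xi)\to V(y)$ and $P_i(y^j+t\xi)=P_i(y^j)$. Assumption~\ref{ass:growth}, applied to $\{V\le V(y)+1\}$, thus bounds $(I-P)(y_i+t\xi)$ uniformly in $t$. Hence $P\xi=\xi$, and $\ker F_i(y)$ has the least dimension too.
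\end{proof}

The next proof uses the fact that a minimum-norm update shortens $x$ along the kernel, as in \citet{EHK}, and the covering argument of \citet{AB}.

\begin{theorem}\label{thm:rank}
Under Assumption~\ref{ass:model}, suppose that $(x^k)$ is bounded and each $F_i$ has constant rank, as is the case under Assumption~\ref{ass:growth}. Then $R(x^k)$ converges and every accumulation point of $(x^k)$ is fixed. If the kernels of the $F_i$ do not depend on $x$, then $x^k$ converges.
\end{theorem}

\begin{proof}
The pseudoinverse of a $C^1$ matrix function of constant rank is $C^1$ \citep{GP}. Hence $P_i$, $H_i^\dagger$ and $T_i$ are $C^1$. All the points $S_ix^k$ lie in one closed ball centered at $0$. We write $\lesssim$ for inequality up to a constant factor independent of $k$.

Consider the update from $y=S_{i-1}x^k$ to $y^+=S_ix^k$. Write $y^+=y-\xi+u$, where $\xi=P_i(y)y_i$ and $u\perp\ker F_i(y)$. Since $H_i(y)\xi=0$, Lemma~\ref{lem:descent} gives
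\begin{equation}\label{eq:u}
\|u\|^2\lesssim V(y)-V(y^+),\qquad\|\nabla_iV(y)\|\lesssim\|u\| .
\end{equation}
For this fixed $\xi$, the identity $V(z)=V(z-P_i(z)\xi)$ holds for all $z$. Differentiating it at $z=y$ gives
\[
\|\nabla V(y)-\nabla V(y-\xi)\|\lesssim\|\nabla_iV(y-\xi)\|=\|\nabla_iV(y)\| ,
\]
where the equality holds because $F_i$, $R$ and $W$ agree at $y$ and $y-\xi$. As $\nabla V$ is Lipschitz on the ball, it follows that $\|\nabla V(y^+)-\nabla V(y)\|\lesssim\|u\|$.

Let $\ell_k$ be the sum of $\|u\|$ over sweep $k$, and let $e_k=V(x^k)-\lim_jV(x^j)$. The last estimate and \eqref{eq:u} give $\|\nabla V(x^k)\|\lesssim\ell_k$ and $\ell_k^2\lesssim e_k-e_{k+1}$. Cover the compact set of accumulation points by finitely many open neighborhoods from \eqref{eq:loj}, centered in that set, and let $\mu$ be the least of their exponents. Then $e_k^{1-\mu}\lesssim\ell_k$ for large $k$. As in \eqref{eq:length}, $\ell_k\lesssim e_k^\mu-e_{k+1}^\mu$, so $\sum_k\ell_k<\infty$. Since $R(y^+)-R(y)=-F_i(y)u$, the residuals converge.

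Finally, $\|y-\xi\|^2=\|y\|^2-\|\xi\|^2$ gives
\[
\|\xi\|^2+\|y^+\|^2-\|y\|^2\lesssim\|u\| .
\]
Summing over all updates shows that $\sum\|\xi\|^2<\infty$. Hence $Tx^k-x^k\to0$, and by continuity every accumulation point is fixed. If the kernels are constant, then $\xi=0$ after the first sweep, so the steps are summable.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Multiaffine residuals and GND noise do not by themselves make AIRLS converge, even when the iterates are bounded and every subproblem along the run is uniquely solvable. One regular accumulation point restores convergence to a fixed point, and a bounded sublevel set supplies such a point. For rank-deficient models, the growth condition implicit in the original proof gives convergence to the set of fixed points. We have not determined whether it also forces a single limit when the kernels vary with $x$.

\section*{Appendix}

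In both examples $W=2I$ for every $\alpha>0$, so each update minimizes $\|R\|^2$ over one block.

\subsection*{Details of Example~\ref{ex:diverge}}

Suppose that $x_2=-t$ with $0<t<1$. A sweep sets $x_1=-1/t$ and then $x_2=(1+x_1)/(1+x_1^2)=-t'$, where
\[
\frac1{t'}=\frac{1+t^2}{t(1-t)}\ge\frac1t+1 .
\]
In particular $0<t'<1$. By induction $-1/x_2^k\ge k+1$, and so $x_1^{k+1}=1/x_2^k\le-(k+1)$.

\subsection*{Details of Example~\ref{ex:cycle}}

Start a sweep at $(9t,\sigma,3t,2\sigma)$, with $t>0$ and $\sigma=\pm1$. The four updates are as follows.
\[
\begin{array}{c|c|c|c}
\text{block}&r_1&\text{function minimized}&\text{new value}\\\hline
x_1&\sigma(9t-x_1)&(x_1-9t)^2+8x_1^2&t\\
x_2&4t(x_2+\sigma)&(x_2+\sigma)^2&-\sigma\\
x_3&\sigma(x_3-3t)&(x_3-3t)^2+8x_3^2&t/3\\
x_4&-\tfrac{2t}{3}(x_4+2\sigma)&(x_4+2\sigma)^2&-2\sigma
\end{array}
\]
The sweep thus replaces $(t,\sigma)$ by $(t/9,-\sigma)$, which proves the formula for $x^k$.

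At a fixed point, $\nabla V=0$ by Lemma~\ref{lem:descent}. Since $R$ is linear in $(x_1,x_3)$, we have $x_1\nabla_1V+x_3\nabla_3V=4\|R\|^2$. Hence $R=0$ and $x_1=x_3=0$. Then $F_2=F_4=0$, and \eqref{eq:update} forces $x_2=x_4=0$.

\subsection*{Integrable versions of Examples~\ref{ex:diverge} and~\ref{ex:cycle}}

Add a block $z\in\R^{n+1}$, updated first, and Gaussian residuals given by the entries of $z,x_1z,\dots,x_nz$. The likelihood, which was bounded, is multiplied by $e^{-2(1+\|x\|^2)\|z\|^2}$. The integral of this factor over $z$ is a constant times $(1+\|x\|^2)^{-(n+1)/2}$, which is integrable on $\R^n$. The new likelihood can therefore be normalized to a probability density satisfying Assumption~\ref{ass:model}. Every update of $z$ returns $z=0$, and the added residuals then vanish identically in $x$. So the iterates and the fixed points are the same as before, with $z=0$ appended.

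\end{document}
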